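# Gaussian Process Q-Iteration with a Matérn Kernel Converges for Generic Smooth Dynamics under Full Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy Q-iteration with a Gaussian process (GP) is analyzed at an arbitrary fixed noise parameter and discount factor. The setting has finitely many actions, a bounded state space that is mapped into its interior by $C^1$ dynamics, and independent samples with a positive continuous density. The dynamics may be deterministic. The kernel is Matérn, with smoothness above half the dimension of the transition noise. We show that if optimal trajectories meet ties between actions only boundedly often, then almost surely, for all large samples, the unmodified iteration converges geometrically. Its uniform error is at most a constant times $(1-\gamma)^{-1}$ times the error of one GP regression on ideal labels, which tends to zero. The tie condition holds for generic dynamics and rewards and is not needed for soft-max backups. The online algorithm, which never revises a label, also converges after a long enough batch start. In contrast, with the Gaussian kernel the iteration diverges for all large samples on one smooth, uniformly sampled system, for every discount factor, bandwidth and noise parameter.

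## 1 Introduction

GPs are a natural model for the Q-function of a continuous control problem, because their resolution grows with the data. Chowdhary et al. [3] used them for off-policy reinforcement learning (RL) in a batch algorithm, GP-FQI, and an online algorithm, GPQ. They showed that GP-FQI can diverge. Their sufficient condition for convergence asks the noise parameter $\omega^2$ to exceed twice the largest off-diagonal row sum of the kernel matrix. On a bounded domain this quantity grows linearly with the sample size $N$, so the bias never vanishes. They also reported that small fixed values of $\omega^2$ usually work. It remained open whether the algorithm learns the optimal Q-function when it is run that way.

The known arguments are least useful on typical control problems, whose dynamics are deterministic or noisy in only a few directions. A GP mean has negative weights, so it can expand the supremum norm. Mean-square analyses compare the distribution of future states with that of the data, and this ratio can be infinite when there is no transition density. Moreover, the maximum over actions creates kinks that deterministic dynamics do not smooth, so Bellman updates can leave the kernel's Hilbert space.

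In this paper we show that differentiability of the dynamics can replace these missing properties. The positive results use the assumptions of Section 2: $C^1$ dynamics, independent samples covering the state space, an exact Matérn GP that is smooth enough for the transition noise, and boundedly many ties.

- For all large $N$, GP-FQI converges, and it is as accurate as supervised regression up to a factor $2\Lambda/(1-\gamma)$ (Theorem 2). The constant $\Lambda$ does not depend on the discount factor, the sampling density or the derivatives of the dynamics.
- The condition on ties holds for generic dynamics and rewards (Theorem 3).
- Online GPQ converges after a long enough batch start. For policy evaluation it converges from any start (Theorem 4).
- Theorem 2 becomes false if the kernel is the Gaussian one used in [3], or if the dynamics are only Lipschitz (Theorem 1).

The reason for convergence is that a differentiable map is linear at the scale on which the GP smooths. Many successive regressions then act as a single convolution, whose total variation we bound independently of their number. A switch of the greedy action can break this cancellation, and each tie along a trajectory costs one constant factor.

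## 2 Background

### 2.1 Reinforcement Learning

Let $\mathbb M=\mathbb R^d/\Gamma$ for a discrete subgroup $\Gamma$. This covers Euclidean space, cylinders and tori. The state space $\mathcal S\subset\mathbb M$ is open with compact closure, the action set $\mathcal A$ is finite, and $\gamma\in(0,1)$. Transitions are $s'=F_a(s,w)$, where the noise $w$ has a fixed law on a compact metric space $W$. Deterministic systems have $|W|=1$.

**(A1) Smooth dynamics.** The maps $F_a:\mathbb M\times W\to\mathbb M$ and their derivatives $D_sF_a$ are continuous, and $F_a(\bar{\mathcal S}\times W)\subset\mathcal S$. The reward $r$ is continuous on $\bar{\mathcal S}\times\mathcal A$.

**(A2) Coverage.** The transitions $(s_i,a_i,s_i')$ are i.i.d., with $\Pr(s_i\in ds,\,a_i=a)=p_a(s)\,ds$. Each $p_a$ is bounded, continuous and positive on $\mathcal S$.

Fix any compact $\Omega\subset\mathcal S$ containing all the sets $F_a(\bar{\mathcal S}\times W)$. We write $\|\cdot\|$ for the supremum norm on $\Omega$ or on $\Omega\times\mathcal A$. Put

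$$P_af(s)=\mathbb E_w f(F_a(s,w)),\qquad TQ(\cdot,a)=r(\cdot,a)+\gamma P_aV_Q .$$

Our main interest is the backup $V_Q=\max_aQ(\cdot,a)$. We also allow the soft-max backup $\tau\log\sum_ae^{Q(\cdot,a)/\tau}$ with $\tau>0$, and the evaluation backup $\sum_a\pi_{\rm e}(\cdot,a)Q(\cdot,a)$ for a continuous policy $\pi_{\rm e}$. In each case $T$ is a $\gamma$-contraction with a continuous fixed point $Q^*$. A *tie* is a state at which $Q^*(s,\cdot)$ has more than one maximizer.

**(A3) Few ties.** For the maximum backup, there is an integer $D$ with the following property. From every initial state, the policy that chooses uniformly among optimal actions is almost surely at a tie at no more than $D$ time steps. For the other two backups nothing is assumed, and $D=0$.

### 2.2 Related Work

Off-policy bootstrapping with function approximation can diverge [1]. Fitted Q-iteration (FQI) [4] converges when the regression step is nonexpansive [6, 10], and Wang [18] extends this principle to online learning with infinite-dimensional models. GP regression does not belong to that class.

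Least-squares analyses [5, 9] use concentrability of future state distributions and approximate closure of the function class under the Bellman operator (completeness). Haußmann et al. [7] cover deterministic dynamics, for a Bellman-complete class. Bloor et al. [2] prove uniform convergence of GP Q-learning over a finite horizon, again under completeness. Completeness can be avoided by changing the algorithm, for instance by tournaments under a strong coverage condition [19], or by reweighting a soft iteration [17]. For online Q-learning, the conditions of [3, 8] relate the sampling policy to greedy policies. Many of these works give finite-sample bounds. Ours are asymptotic, but they concern the unmodified algorithm and assume neither completeness nor concentrability.

Three of our tools have older sources. Approximating a smoother by an equivalent kernel is due to Silverman [14], and to [15] for GPs. Bounds on convolution powers of one signed kernel are classical for difference schemes [12, 16], and Lemma 1 is a version with an arbitrary linear distortion of each factor. The proof of Theorem 3 uses polynomial perturbations in the manner of [13].

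### 2.3 Gaussian Processes

We use one zero-mean GP per action, with kernel $k$ and a fixed noise parameter $\omega^2>0$. For labels $y\in\mathbb R^N$ the posterior mean is

$$\mathcal G_Ny(s,a)=\mathbf k(Z_a,s)^T[K(Z_a,Z_a)+\omega^2I]^{-1}y_a,$$

where $Z_a$ and $y_a$ collect the states and labels with $a_i=a$. No sparsification is used.

**(A4) Kernel.** The kernel is Matérn with smoothness $\nu>q/2$, periodized over $\Gamma$. Here $q\ge0$ is such that, for some constant $C$, every set $F_a(s,W)$ with $s\in\bar{\mathcal S}$ can be covered by $C\delta^{-q}$ balls of radius $\delta$, for all $\delta\le1$.

One can always take $q=d$. For finite $W$ one can take $q=0$, and then every $\nu>0$ is allowed.

Length scales can be absorbed into the coordinates, and the amplitude into $\omega$. We therefore assume that the kernel before periodization has Fourier transform $(1+|\xi|^2)^{-m}$, where $m=\nu+d/2$. The bandwidth $h$ and the equivalent kernel $\kappa$ are defined by

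$$h=h_N=(\omega^2/N)^{1/(2m)},\qquad \hat\kappa(\xi)=\frac1{1+|\xi|^{2m}} .$$

The function $\kappa$ is integrable (Lemma 6) and has integral one. If $m>1$ its second moments vanish, so it changes sign and $\|\kappa\|_{L^1}>1$. Thus the negative weights persist as $N\to\infty$.

## 3 Batch Off-Policy RL with Smooth Dynamics

GP-FQI repeatedly applies, on one data set, the operator

$$\hat T_NQ=\mathcal G_N\big[\big(r(s_i,a_i)+\gamma V_Q(s_i')\big)_{i\le N}\big].$$

### 3.1 Two Counterexamples

We first show that good coverage and a correct prior do not suffice. Say that GP-FQI *diverges* if $\|\hat T_N^n0\|$ grows exponentially in $n$.

**Theorem 1.** *Let $\mathcal S=(\mathbb R/2\pi\mathbb Z)^2$, with one action, deterministic dynamics $F$ and i.i.d. uniform samples. Draw $Q^*$ from the GP prior, independently of the samples, and put $r=Q^*-\gamma Q^*\circ F$.*

*(a) There is one $C^\infty$ map $F$ such that, for every periodized isotropic Gaussian kernel, every $\omega>0$ and every $\gamma\in(0,1)$, GP-FQI almost surely diverges for all large $N$.*

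*(b) For the periodized Matérn kernel with $\nu\ge11$, normalized as in Section 2.3, and any $\omega>0$, there are a Lipschitz map $F$ and a $\gamma<1$ for which GP-FQI almost surely diverges for infinitely many $N$.*

Both maps have the form $F(x,z)=(x+\phi(z),0)$, which makes the iteration nearly diagonal in the Fourier basis. The proof is in Appendix A. Our lower bound on the spectral radius in (a) grows very slowly with $N$.

### 3.2 Convergence of GP-Fitted Q-Iteration

The following bound is the source of stability.

**Lemma 1.** *There is a constant $C_*=C_*(d,\nu)$ such that, for all $n$, all real $d\times d$ matrices $A_1,\dots,A_n$ and all bounded Borel $f$,*

$$\Big|\int f\Big(\sum_jA_ju_j\Big)\prod_j\kappa(u_j)\,du_j\Big|\le C_*\sup|f| .$$

*In particular $1\le\|\kappa\|_{L^1}\le C_*$.*

*Proof.* Put $p=2m>d$. The integral is $\int f\,d\sigma$ for a signed measure $\sigma$ on the sum $E$ of the ranges of the $A_j$. The case $E=0$ is trivial. Otherwise $(\sum_j|A_j^T\xi|^p)^{1/p}$ is a norm on the dual of $E$. Total variation does not depend on coordinates, so by John's ellipsoid theorem we may assume that $E=\mathbb R^{d'}$ with $d'\le d$, and that

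$$|\xi|^p\le\sum_j|A_j^T\xi|^p\le d^{p/2}|\xi|^p .$$

Summing the upper bound over a basis gives $\sum_j\|A_j\|^p\le C$. All constants in this proof depend only on $d$ and $p$.

Let $L(\eta)=\log(1+|\eta|^p)$ and $\Psi(\xi)=\sum_jL(A_j^T\xi)$. Then $\hat\sigma=e^{-\Psi}$ and $e^{\Psi}\ge1+|\xi|^p$. Since $p>d$, the function $L$ is $C^d$, and for $1\le l\le d$,

$$|D^lL(\eta)|\le C\min(|\eta|^{p-l},|\eta|^{-l})\le CL(\eta)^{1-l/p}.$$

Hölder's inequality now gives

$$|D^l\Psi|\le C\sum_j\|A_j\|^lL(A_j^T\xi)^{1-l/p}\le C\Big(\sum_j\|A_j\|^p\Big)^{l/p}\Psi^{1-l/p}\le C(1+\Psi).$$

Hence all derivatives of $\hat\sigma$ of order at most $d$ are bounded by $C(1+\Psi)^de^{-\Psi}\le C(1+|\xi|^p)^{-1/2}$, which is square integrable. By Plancherel's theorem, $\sigma$ has a density with $\|(1+|x|)^d\sigma\|_{L^2}\le C$. Cauchy–Schwarz bounds its $L^1$ norm. □

Let $\varepsilon_N=\|\hat T_NQ^*-Q^*\|$. This is the error of one GP regression on the ideal labels $r(s_i,a_i)+\gamma V_{Q^*}(s_i')$. Put

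$$C_0=C_*^2,\qquad \Lambda=3C_0(C_0|\mathcal A|)^D .$$

**Theorem 2.** *Assume (A1)–(A4). Fix a continuous initial function $Q_0$ and $\bar\gamma\in(\gamma,1)$. Almost surely $\varepsilon_N\to0$, and for all large $N$ the operator $\hat T_N$ has a fixed point $\hat Q_N$ with*

$$\|\hat T_N^nQ_0-\hat Q_N\|\le C\bar\gamma^{\,n}\quad(n\ge0),\qquad \|\hat Q_N-Q^*\|\le\frac{2\Lambda}{1-\gamma}\,\varepsilon_N ,$$

*where $C$ does not depend on $n$ or $N$.*

In particular, every Matérn kernel succeeds on the system of Theorem 1(a).

The proof needs three more lemmas. Write $\hat P_af=\mathcal G_N[(f(s_i'))_i](\cdot,a)$. A *weight* is a function $\theta$ on $\Omega\times\mathcal A$. We put $P^\theta f=\sum_a\theta(\cdot,a)P_af$ and define $\hat P^\theta$ likewise. Terms $o(1)$ tend to zero uniformly on $\Omega$ as $N\to\infty$.

**Lemma 2.** *Under (A1), (A2) and (A4), the following hold almost surely.*

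*(a) There is $C_1\ge1$ with $\|\mathcal G_Ny\|\le C_1|y|_\infty$ for all $y$ and all large $N$.*

*(b) $\|\hat T_NQ-TQ\|\to0$ for every continuous $Q$.*

*(c) For every $n\ge1$, all Lipschitz weights $\pi_1,\dots,\pi_n\ge0$ and every continuous $g\ge0$, uniformly over $|f|\le g$,*

$$|\hat P^{\pi_1}\cdots\hat P^{\pi_n}f|\le C_0\,P^{\pi_1}\cdots P^{\pi_n}g+o(1). \tag{1}$$

Appendix C.1 derives this from Lemma 1. The constant in (1) does not grow with $n$. Greedy policies, however, are neither fixed nor Lipschitz, and the next two lemmas deal with this.

**Lemma 3.** *Assume (A1) and (A3), and fix $n_0$. There are $\eta>0$ and Lipschitz weights $\pi,\rho\ge0$ with the following properties.*

*(a) If $Q$ and $Q'$ are within $\eta$ of $Q^*$, then $V_Q-V_{Q'}=\sum_a\theta(\cdot,a)(Q-Q')(\cdot,a)$ for some weight with $|\theta-\pi|\le\rho$. For the evaluation backup this holds for all $Q,Q'$.*

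*(b) The functions $g_n=(P^\pi+C_0P^\rho)^n1$ satisfy $g_n\le2(C_0|\mathcal A|)^D$ for $n\le n_0$.*

*Proof.* Consider the maximum backup. Let $\Sigma\subset\Omega$ be the set of ties, and $O_a\subset\Omega$ the set where $a$ is optimal. These sets are closed. For $\delta>0$ and a closed set $B$, put $\chi_B=\min\{1,(2-\operatorname{dist}(\cdot,B)/\delta)_+\}$. Define

$$\pi(\cdot,a)=(1-\chi_\Sigma)1_{O_a},\qquad\rho(\cdot,a)=\chi_\Sigma\,\chi_{O_a}.$$

The compact sets $O_a\cap\{\operatorname{dist}(\cdot,\Sigma)\ge\delta\}$ are disjoint, so $\pi$ is Lipschitz.

We have $\pi+C_0\rho\le\theta_\delta:=(1+(C_0-1)\chi_\Sigma)\chi_{O_a}$. As $\delta\downarrow0$, these continuous weights decrease to $\theta_0=(1+(C_0-1)1_\Sigma)1_{O_a}$. The function $(P^{\theta_0})^n1$ is an expectation, under the policy of (A3), of a product with one factor per step. The factor is $1$ away from ties and at most $C_0|\mathcal A|$ at a tie. Thus $(P^{\theta_0})^n1\le(C_0|\mathcal A|)^D$. The open sets $\{(P^{\theta_\delta})^n1<2(C_0|\mathcal A|)^D\}$ therefore increase to the compact set $\Omega$, so (b) holds for a small $\delta$.

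Fix that $\delta$. At each state, $V_Q-V_{Q'}$ lies between the values of $Q-Q'$ at a greedy action of $Q'$ and at a greedy action of $Q$. So $\theta(s,\cdot)$ can be taken to be a probability vector on $2\eta$-optimal actions. For small $\eta$, compactness shows that if $a$ is $2\eta$-optimal at $s$, then $\operatorname{dist}(s,O_a)\le\delta$, and moreover $s\in O_a$ when $\operatorname{dist}(s,\Sigma)\ge\delta$. These two facts give $|\theta-\pi|\le\rho$.

For the other backups, let $\theta$ be the average gradient of the backup along the segment from $Q'$ to $Q$. For small $\eta$ it is within $\delta$ of the gradient at $Q^*$, which is a continuous policy. For evaluation it always equals that policy. Let $\pi\ge0$ be a Lipschitz weight within $\delta$ of this policy, and let $\rho=2\delta$. Then $g_n\le(1+3C_0|\mathcal A|\delta)^n$, which gives (b) for small $\delta$. □

Call a weight $\theta$ *admissible* if $|\theta-\pi|\le\rho$. No regularity is required of it.

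**Lemma 4.** *Assume (A1)–(A4). Almost surely, for all large $N$, all $1\le n\le n_0$, all actions $a$, all admissible $\theta_j$ and all bounded $f$,*

$$\|\hat P_a\hat P^{\theta_{n-1}}\cdots\hat P^{\theta_1}f\|\le\Lambda\|f\| .$$

*Proof.* Let $\|f\|\le1$, $v_0=f$ and $v_j=\hat P^{\theta_j}v_{j-1}$. Then $v_j=\hat P^\pi v_{j-1}+z_j$ with $|z_j|\le\sum_a\rho(\cdot,a)|\hat P_av_{j-1}|$. We claim that, uniformly in $f$ and the weights,

$$|\hat P_av_j|\le C_0P_ag_j+o(1).$$

Suppose this holds at all indices below $j$. Then $|z_i|\le C_0P^\rho g_{i-1}+o(1)$ for $i\le j$. Compare the expansions

$$v_j=(\hat P^\pi)^jf+\sum_{i=1}^j(\hat P^\pi)^{j-i}z_i,\qquad g_j=(P^\pi)^j1+\sum_{i=1}^j(P^\pi)^{j-i}C_0P^\rho g_{i-1}.$$

Applying $\hat P_a$ to the first and using (1) on each term proves the claim at $j$. Lemma 3(b) finishes the proof. □

*Proof of Theorem 2.* Lemma 2(b) gives $\varepsilon_N\to0$. Choose $n_0$ with $\Lambda\gamma^{n_0}\le\min(1/2,\bar\gamma^{n_0})$, and take $\eta$ from Lemma 3. Let $\mathcal B\subset C(\Omega\times\mathcal A)$ be the closed ball of radius $\eta/(2C_1^{n_0})$ around $Q^*$. Write $\hat T=\hat T_N$, with $N$ large.

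The map $\hat T$ is $C_1$-Lipschitz and moves $Q^*$ by $\varepsilon_N$. So orbits that start in $\mathcal B$ stay within $\eta$ of $Q^*$ for $n_0$ steps. For $Q,Q'\in\mathcal B$ and $1\le n\le n_0$, Lemma 3(a) gives

$$(\hat T^nQ-\hat T^nQ')(\cdot,a)=\gamma^n\hat P_a\hat P^{\theta_{n-1}}\cdots\hat P^{\theta_1}(V_Q-V_{Q'})$$

with admissible weights. By Lemma 4,

$$\|\hat T^nQ-\hat T^nQ'\|\le\Lambda\gamma^n\|Q-Q'\| . \tag{2}$$

Taking $Q=\hat TQ^*$ and $Q'=Q^*$ and summing gives $\|\hat T^{n_0}Q^*-Q^*\|\le\Lambda\varepsilon_N/(1-\gamma)$. Thus $\hat T^{n_0}$ maps $\mathcal B$ into itself and contracts it by at least $1/2$. Its unique fixed point $\hat Q_N\in\mathcal B$ satisfies the stated error bound. The function $\hat T\hat Q_N$ also lies in $\mathcal B$ and is fixed by $\hat T^{n_0}$, so it equals $\hat Q_N$.

Finally, choose $n_1$ such that $T^{n_1}Q_0$ is in the interior of $\mathcal B$. By Lemma 2(a,b), $\hat T^{n_1}Q_0\to T^{n_1}Q_0$. So for large $N$ the orbit is in $\mathcal B$ at step $n_1$, and (2) gives the geometric rate. □

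### 3.3 Ties Are Generically Rare

Ties cannot be assumed away, since they occur wherever the optimal action changes. What can be arranged is that each trajectory meets few of them. Fix $\mathcal S$, $\mathcal A$, $\gamma$ and the noise law. On the pairs $(F,r)$ satisfying (A1), use locally uniform convergence of $F$ and $D_sF$ and uniform convergence of $r$. This is an open subset of a complete metric space, and hence a Baire space.

**Theorem 3.** *For the maximum backup, (A3) holds with $D=d$ on a dense $G_\delta$ set of pairs $(F,r)$.*

*Proof.* The map $(F,r)\mapsto(F,Q^*)$ is a homeomorphism of this space onto itself, with inverse given by $r(\cdot,a)=Q(\cdot,a)-\gamma P_aV_Q$. So we may perturb $F$ and $Q=Q^*$ freely.

Let actions be chosen uniformly from all of $\mathcal A$. Let $U_{n,\epsilon}$ be the set of $(F,Q)$ for which

$$\sup_{s_0\in\bar{\mathcal S}}\Pr(\text{more than }d\text{ of }s_0,\dots,s_n\text{ are ties})<\epsilon .$$

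Over a finite horizon, the trajectory law of any policy is absolutely continuous with respect to this one. It therefore suffices to show that each $U_{n,\epsilon}$ is open and dense. A limit of ties is a tie, so by Fatou's lemma the probability is upper semicontinuous in $(F,Q,s_0)$. Compactness of $\bar{\mathcal S}$ gives openness.

For density, choose finitely many disjoint compact sets $W_j\subset W$ of small diameter and total probability above $1-\epsilon/n$. Choose points $w_j\in W_j$ and continuous cutoffs $\chi_j$, equal to $1$ on $W_j$, with disjoint supports of small diameter. Interpolating between $F_a(s,w)$ and $F_a(s,w_j)$ with weight $\chi_j(w)$, we may assume that $F_a$ is constant in $w$ on each $W_j$. We may also assume that $Q$ is smooth on $\mathbb M$.

Let $\mathcal P$ be the polynomials of degree at most $n$ in a Euclidean embedding of $\mathbb M$. They interpolate arbitrary values at any $n+1$ distinct points. Add $\sum_j\chi_j(w)\phi_{a,j}(s)$ to $F_a$ and $\psi_a$ to $Q(\cdot,a)$, with parameters $\phi_{a,j}\in\mathcal P^d$ and $\psi_a\in\mathcal P$.

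Consider an $n$-step trajectory whose noises all lie in $\bigcup_jW_j$. Suppose it has $n_v$ distinct states, uses $n_e$ distinct triples (state, $a$, $j$), and has $n_t$ distinct ties. Its distinct states solve $dn_e$ transition equations and $n_t$ tie equations. By the interpolation property, the derivative of this system in the parameters is onto. If $dn_e+n_t>dn_v$, the solutions form a $C^1$ manifold of lower dimension than the parameter space, and its projection to that space is null. There are finitely many such systems. Hence there are arbitrarily small parameters for which every such trajectory has

$$n_t\le d(n_v-n_e).$$

If no state repeats, then $n_e=n_v-1$, so there are at most $d$ ties. If a state repeats, then the $n_v-1$ transitions that enter new states and the first transition that enters an old state use distinct triples. In that case $n_e\ge n_v$ and there are no ties. So the perturbed pair lies in $U_{n,\epsilon}$. □

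For generic systems, then, $\Lambda$ depends only on $d$, $\nu$ and $|\mathcal A|$.

## 4 Online Learning with Smooth Dynamics

Online GPQ computes each label once, on arrival. Given $N_0\ge1$ and an initial function $Q_{\rm init}$, put $Q_i=Q_{\rm init}$ for $0\le i<N_0$, and

$$Q_N=\mathcal G_N\big[\big(r(s_i,a_i)+\gamma V_{Q_{i-1}}(s_i')\big)_{i\le N}\big]\qquad(N\ge N_0).$$

For $N_0=1$ this is the update of Algorithm 2 in [3] without sparsification. An error now passes through regressions of different bandwidths. Lemma 1 allows this, because a change of bandwidth only rescales a matrix $A_j$.

For a bounded sequence $f=(f_i)_{i\ge0}$ of functions on $\Omega$, define

$$(\mathbf P_af)_N=\mathcal G_N[(f_{i-1}(s_i'))_{i\le N}](\cdot,a),\qquad(\mathbf P_af)_0=0 .$$

For a sequence of weights put $(\mathbf P^\theta f)_N=\sum_a\theta_N(\cdot,a)(\mathbf P_af)_N$. A single weight is read as a constant sequence. The following is proved in Appendix C.2.

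**Lemma 5.** *Under (A1), (A2) and (A4), almost surely each $\mathbf P_a$ is a bounded operator. It maps any bounded family of sequences that tend to zero uniformly to another such family. Moreover, (1) holds for $(\mathbf P^{\pi_1}\cdots\mathbf P^{\pi_n}f)_N$, uniformly over sequences with $|f_i|\le g$ for all $i$.*

**Theorem 4.** *Assume (A1)–(A4). Almost surely, for every sufficiently large $N_0$, online GPQ with $Q_{\rm init}=\hat Q_{N_0}$ satisfies $\|Q_N-Q^*\|\to0$. For the evaluation backup, the same holds for every $N_0\ge1$ and every bounded $Q_{\rm init}$.*

*Proof.* Choose $n_0$ with $\Lambda\gamma^{n_0}\le1/2$ and apply Lemma 3. With Lemma 5 in place of Lemma 2, the proof of Lemma 4 applies to sequences. It gives an almost surely finite $N_1$ such that, for all sequences $\theta$ of admissible weights,

$$\|(\mathbf P_a(\mathbf P^\theta)^{n_0-1}f)_N\|\le\Lambda\max_{i<N}\|f_i\|\qquad(N\ge N_1). \tag{3}$$

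Only indices $i<N$ appear because the left side depends on no others.

Let $e_N=Q_N-Q^*$, $v_N=V_{Q_N}-V_{Q^*}$ and $b_N(\cdot,a)=e_N(\cdot,a)-\gamma(\mathbf P_av)_N$. Then $\|b_N\|=\varepsilon_N$ for $N\ge N_0$, and $\|b_N\|\le C\|Q_{\rm init}-Q^*\|$ for $N<N_0$. Here and below $C$ may depend on the data but not on $N_0$.

Suppose that $\|e_i\|\le\eta$ for all $i<N$. By Lemma 3(a), $v_i=\sum_a\theta_i(\cdot,a)e_i(\cdot,a)$ for these $i$, with admissible $\theta_i$. Repeated substitution gives

$$e_N(\cdot,a)=\gamma^{n_0}(\mathbf P_a(\mathbf P^\theta)^{n_0-1}v)_N+R_N(\cdot,a), \tag{4}$$

where $R$ is a sum of $n_0$ terms, each obtained from $b$ by fewer than $n_0$ applications of the weights and the operators $\mathbf P_a$. By (3), for $N\ge N_1$,

$$\|e_N\|\le\tfrac12\max_{i<N}\|e_i\|+C\sup_i\|b_i\| . \tag{5}$$

With the batch start, Theorem 2 shows that the initial error and $\sup_i\|b_i\|$ tend to zero as $N_0\to\infty$. For large $N_0$, induction in (5) gives $\|e_N\|\le\eta$ for all $N$. For the evaluation backup, (4) and (5) need no smallness, and (5) shows that $e$ is bounded.

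In both cases let $\ell=\limsup_N\|e_N\|<\infty$. The sequence $v$ is the sum of a sequence bounded by $\ell$ and one that tends to zero. Also $b_N\to0$, so $R_N\to0$ by Lemma 5. Now (3), (4) and Lemma 5 give $\ell\le\ell/2$, so $\ell=0$. □

## 5 Conclusions

For generic $C^1$ systems with independent, fully covering samples, Q-iteration with a Matérn GP satisfying (A4) learns $Q^*$ at any fixed noise parameter. Asymptotically it loses only a factor of order $(1-\gamma)^{-1}$ against supervised regression. This gives a rigorous form of the empirical observation in [3], and Theorem 1 shows that such a guarantee depends on the kernel.

The required sample size depends on the system and is not quantified here. We have not treated adaptive sampling or sparse dictionaries. We also do not know whether persistent ties can cause divergence, or whether online control needs the batch start.

## Appendices

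## A Details of the Counterexamples

We prove Theorem 1. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $s=(x,z)$ and $F(x,z)=(x+\phi(z),0)$. Let $k_l>0$, $l\in\mathbb Z^2$, be the Fourier coefficients of the kernel, and put

$$\sigma_l=\frac{k_l}{k_l+\omega^2/N},\qquad J=\sum_l(1+|l|^2)\sigma_l,\qquad\beta_j=\sum_{n\in\mathbb Z}\sigma_{(j,n)}\,\widehat{e^{ij\phi}}(n).$$

For the Gaussian kernel $J=O(\log^2N)$. For the Matérn kernel $J=O(N^{2/m})$ with $m\ge12$. In both cases $1\le J=O(N^{1/6})$ for large $N$.

**Reduction to $\beta_j$.** Let $\mathcal H$ have squared norm $\sum_l|\hat f_l|^2/\sigma_l$. Its reproducing kernel sections $\Phi_s$ have squared norm at most $J$. The restriction $R:f\mapsto f(\cdot,0)$ from $\mathcal H$ to $H^1(\mathbb T)$ has norm at most $J^{1/2}$, by Cauchy–Schwarz. Define

$$\Delta=\frac1N\sum_i\Phi_{s_i}\otimes\Phi_{s_i}-\mathbb E\,\Phi_s\otimes\Phi_s,\qquad\hat Ag=\frac1N\sum_ig(x_i+\phi(z_i))\,\Phi_{s_i}.$$

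By the normal equations, regressing the labels $g(x_i+\phi(z_i))$ and restricting to $z=0$ gives the operator $\hat B=R(I+\Delta)^{-1}\hat A$ on $H^1(\mathbb T)$. The mean $A=\mathbb E\hat A$ has norm $O(1)$. The operator $B=RA$ is compact and normal, with $Be^{ijx}=\beta_je^{ijx}$.

For i.i.d. Hilbert space variables of norm at most $b$, the sample mean deviates by more than $t$ with probability at most $2e^{-Nt^2/(8b^2)}$ [11]. The summands above have Hilbert–Schmidt norm $O(J)$. By Borel–Cantelli, almost surely for large $N$,

$$\|\hat B-B\|\le\epsilon:=CJ^{3/2}N^{-1/2}\log N,\qquad J\epsilon\to0 .$$

Suppose $\beta^*=\max_j|\beta_j|\ge1$. Since $\sum_j|\beta_j|\le J$, at most $2J$ eigenvalues of $B$ have modulus at least $1/2$. So some circle about $0$, with radius in $[\beta^*-9J\epsilon,\beta^*)$, is at distance more than $\epsilon$ from the spectrum of $B$. By normality it avoids the spectrum of $B+t(\hat B-B)$ for all $t\in[0,1]$. The number of eigenvalues outside it is therefore constant in $t$. Thus $\hat B$ has an eigenvalue $\lambda$ with $|\lambda|\ge\beta^*-o(1)$.

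The labels of GP-FQI satisfy $y^{(1)}=\mathbf r$ and $y^{(n+1)}=\mathbf r+\gamma My^{(n)}$, where $\mathbf r$ is the vector of rewards and $(My)_i=\mathcal G_Ny(s_i')$. The matrix $M$ and the operator $\hat B$ are products of the same two maps in opposite orders. So $M$ has a left eigenvector $u$ for $\lambda$, and

$$u^Ty^{(n)}=u^T\mathbf r\sum_{j<n}(\gamma\lambda)^j .$$

Almost surely the $s_i$ are distinct and lie off the circle $z=0$, which contains every $s_i'$. The kernel is strictly positive definite, so given the samples $\mathbf r$ is a nondegenerate Gaussian vector. Hence $u^T\mathbf r\ne0$ almost surely, and GP-FQI diverges whenever $\gamma|\lambda|>1$.

**Part (a).** Take $\phi(z)=z+\varphi(z)$, where $\varphi$ is smooth and periodic, vanishes on $[-1/4,0]$, and equals $e^{-1/z}$ on $(0,1/4]$. Here $\sigma_l=(1+e^{c(|l|^2-L^2)})^{-1}$, with $c>0$ fixed and $L\to\infty$ as $N\to\infty$. For $j=\lfloor L/\sqrt2\rfloor$ we have $\sqrt{L^2-j^2}=j+O(1)$, so $\sum_n|\sigma_{(j,n)}-1_{|n|\le j}|=O(1)$. Therefore

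$$\beta_j=\frac1{2\pi}\int_{-\pi}^{\pi}(e^{ij\varphi}-1)E_j\,dz+O(1),\qquad E_j(z)=\sum_{n=0}^{2j}e^{inz}=(1-e^{i(2j+1)z})\Big(\frac iz+O(1)\Big).$$

Let $z_j=1/\log j$, so that $j\varphi(z_j)=1$. The complement of $(0,1/4]$ contributes $O(1)$. So does $(0,z_j]$, where the integrand is $O(j\varphi/z)=O(j\varphi')$.

On $[z_j,1/4]$, expanding the product gives $-i/z$, a bounded term, and three terms $\pm ie^{i\Theta}/z$ with

$$\Theta\in\{j\varphi,\ (2j+1)z,\ j\varphi+(2j+1)z\}.$$

For each of these, $z\Theta'$ is increasing and at least $1$, so integration by parts bounds its integral by a constant. Hence $|\beta_j|=(2\pi)^{-1}\log\log j+O(1)\to\infty$, which proves (a).

**Part (b).** Let $h^{2m}=4\pi^2\omega^2/N$ in this part. Let $G_t$ be the function on $\mathbb R$ with Fourier transform $1/(1+(t^2+\xi^2)^m)$. Then

$$\beta_j=\int_{\mathbb R}G_t(u)e^{ij\phi(hu)}du,\qquad t=h\sqrt{1+j^2}.$$

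By Lemma 6 in dimension one, $t\mapsto G_t$ is continuous from $[0,1]$ to $L^1$, and $G_0$ has a finite second moment. This moment is zero and $\int G_0=1$, so $\|G_0\|_{L^1}>1$. Fix $t\in(0,1)$ with $\|G_t\|_{L^1}>1$. Approximating $(\pi/t)1_{\{G_t<0\}}$, choose a smooth $\psi$, compactly supported away from $0$, with $|\int G_te^{it\psi}|>1$.

Choose sample sizes whose bandwidths $h^{(n)}$ satisfy $h^{(n+1)}/h^{(n)}\to0$, and such that the terms of

$$\phi(z)=\sum_nh^{(n)}\psi(z/h^{(n)})$$

have disjoint supports in $(-\pi,\pi)$. Then $\phi$ is Lipschitz. For $j_n=\lfloor t/h^{(n)}\rfloor$ we have $j_n\phi(h^{(n)}u)\to t\psi(u)$ pointwise. So $\beta_{j_n}\to\int G_te^{it\psi}$, and (b) holds for every $\gamma$ close enough to $1$. □

## B Large-Sample Form of the GP Mean

Assume (A1), (A2) and (A4), and write $\langle u\rangle=1+|u|$. Define the even function $G_{t,c}$ by

$$\hat G_{t,c}(\xi)=\frac1{c+(t^2+|\xi|^2)^m}.$$

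Note that $cG_{0,c}(u)=b^{-d}\kappa(u/b)$ with $b=c^{-1/(2m)}$.

**Lemma 6.** *Let $2m>d$, let $t\in[0,1]$, and let $c$ range over a compact subset of $(0,\infty)$. Then $G=G_{t,c}$ depends continuously on $(t,c)$ in the supremum norm. For all small $\alpha>0$, uniformly in $t$, $c$ and $|v|\le1$,*

$$|G(u)|\le C\langle u\rangle^{-d-2m},\qquad|G(u+v)-G(u)|\le C|v|^{2\alpha}\langle u\rangle^{-d-3m/2}.$$

*Proof.* Since $\hat G\le C\langle\xi\rangle^{-2m}$ and $2m>d$, Fourier inversion gives the continuity and a uniform Hölder bound.

Let $\chi$ be a smooth cutoff equal to $1$ on $|\xi|\le1$ and supported in $|\xi|\le2$. Write $\hat G=\chi/c+(1-\chi)\hat G+\chi(\hat G-1/c)$. Every derivative of the first two terms has uniformly bounded $L^1$ norm, so their inverse transforms decay faster than any power. The derivatives of order $l$ of the third term are $O((t+|\xi|)^{2m-l})$.

Split the third term smoothly into a piece on $|\xi|\lesssim t$, of scale $t$, and pieces on $|\xi|\asymp\delta$ for dyadic scales $\delta\in[t,2]$. By integration by parts, a piece of scale $\delta$ has inverse transform $O(\delta^{2m+d}(1+\delta|u|)^{-l})$ for every $l$. Summing over scales gives the first bound. A weighted geometric mean of this bound and the Hölder bound gives the second. □

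The Matérn kernel is Hölder continuous and decays exponentially. So we may fix $\alpha$ small enough that its periodization is also $2\alpha$-Hölder.

Let $X\subset\mathcal S$ be a compact neighborhood of $\Omega$. For $x\in X$, an action $a$ and an interval $I\subset(0,1]$ with rational endpoints, define

$$\mu^I_{x,a}(\varphi)=\frac1{Nh^d}\sum_{i:\ i/N\in I,\ a_i=a}\ \ \sum_{u\in\mathbb R^d:\ x+hu=s_i}\varphi(u,s_i').$$

The inner sum runs over the lifts of $s_i$. We omit $I$ when it is $(0,1]$. Call a family of test functions $\varphi(u,s')$ *tame* if they have a common bound $C\langle u\rangle^{-d-m/2}$ and a common modulus of continuity for the metric $|u-\tilde u|+|s'-\tilde s'|/h$. The functions may depend on $N$ and on the data.

**Lemma 7.** *Almost surely, for every such $I$ and every tame family, uniformly in $x\in X$ and $\varphi$,*

$$\mu^I_{x,a}(\varphi)=|I|\,p_a(x)\int_{x+hu\in\mathcal S}\mathbb E_w\,\varphi\big(u,F_a(x+hu,w)\big)\,du+o(1).$$

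*Proof.* Fix an integer $j\ge1$. Tile $\mathbb M$ by congruent parallelepipeds, called cells, with diameter at most $h/j$ and volume comparable to $(h/j)^d$. Let $\hat\mu$ put mass $1/N$ on each pair $(s_i,s_i')$ in the sum, and let $\bar\mu$ be its mean.

Only $O(h^{-d})$ cells $B$ meet $\mathcal S$, and $\bar\mu(B\times\Omega)=O(h^d)$ for each. By (A1) and (A4), the successors of $B\cap\mathcal S$ meet $O(h^{-q})$ cells. For any union $E$ of those cells and any $\delta>0$, Bernstein's inequality gives

$$\Pr\big(|(\hat\mu-\bar\mu)(B\times E)|>\delta h^d\big)\le2e^{-cNh^d}=2e^{-c\omega^2h^{-2\nu}}.$$

There are $O(h^{-d})\,2^{O(h^{-q})}$ pairs $(B,E)$, and $2\nu>q$. By Borel–Cantelli, almost surely for all $j$, $I$ and $a$,

$$\max_B\sum_{B'}|(\hat\mu-\bar\mu)(B\times B')|=o(h^d). \tag{6}$$

The rest is deterministic. For $j=1$, (6) shows that every cell has mass $O(h^d)$. So the range $|u|>U$ contributes $O(U^{-m/2})$ under either measure. On the lifted cells that meet $|u|\le U$, replace $\varphi$ by a constant on each product $B\times B'$. This costs $O(U^d)$ times the modulus at $2/j$, and (6) controls what remains.

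Letting $N$, $j$ and $U$ tend to infinity in this order shows that $\hat\mu$ can be replaced by $\bar\mu$. The result is the stated integral with $p_a(x+hu)$ in place of $p_a(x)$, up to $O(1/N)$. Continuity and boundedness of $p_a$ finish the proof. □

All later statements hold on the event of Lemma 7. For functions on $\Omega$, define

$$\|f\|_h=\|f\|+\sup_{0<|s-\tilde s|\le h}\frac{|f(s)-f(\tilde s)|}{(|s-\tilde s|/h)^\alpha}.$$

This norm is nondecreasing in $h$. Define also

$$\ell_{N,i}(x,a)=\frac{1_{\{a_i=a\}}}{Nh^d}\sum_{u:\ x+hu=s_i}G_{0,p_a(x)}(u).$$

**Lemma 8.** *Uniformly over $|y|_\infty\le1$, we have $\|\mathcal G_Ny(\cdot,a)\|_h=O(1)$, and $\mathcal G_Ny=\sum_i\ell_{N,i}\,y_i+o(1)$ on $\Omega\times\mathcal A$.*

*Proof.* Let $f=\mathcal G_Ny(\cdot,a)$ on all of $\mathbb M$, and put

$$[f]_x=|f(x)|+\sup_{0<|v|\le1}|f(x+hv)-f(x)|/|v|^\alpha .$$

The function $f$ minimizes $\sum_{a_i=a}(f(s_i)-y_i)^2+\omega^2\|f\|_k^2$, where $\|\cdot\|_k$ is the norm of the kernel's Hilbert space. Comparing with zero gives $\|f\|_k\le h^{-m}$. Hence $[f]_x\le Ch^{-m}$ everywhere. Put

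$$\zeta(x)=h+\min\{1,\operatorname{dist}(x,\mathbb M\setminus X)\},\qquad M=\sup_x\zeta(x)^m[f]_x<\infty .$$

Outside $X$ we have $\zeta^m[f]\le C$. Also $\zeta(x)\le\langle u\rangle\zeta(x+hu)$, so

$$\zeta(x)^m[f]_{x+hu}\le\langle u\rangle^mM . \tag{7}$$

Lift everything to $\mathbb R^d$, with $k$ now the kernel before periodization. The GP equations read $h^{2m}f=k*\sigma$, where $\sigma$ is the periodic lift of $N^{-1}\sum_{a_i=a}(y_i-f(s_i))\delta_{s_i}$. Fix $x\in X$, and let $c=p_a(x)$, $G=G_{h,c}$ and $G^h=h^{-d}G(\cdot/h)$. Taking Fourier transforms shows that $k=h^{2m}G^h+c\,G^h*k$. Convolving with $\sigma$ gives $f=G^h*\sigma+c\,G^h*f$, that is,

$$f(x+hv)=\frac1{Nh^d}\sum_{i,u}G(u-v)\,y_i+\Big\{c\int G(u-v)f(x+hu)\,du-\mu_{x,a}\big(G(\cdot-v)f(x+h\,\cdot)\big)\Big\}. \tag{8}$$

The sum is over the same pairs $(i,u)$ as in $\mu_{x,a}$.

Computing $[f]_x$ from (8) replaces $G(\cdot-v)$ by $H=G$ or by $H=(G(\cdot-v)-G)/|v|^\alpha$. By Lemma 6 these functions are uniformly $\alpha$-Hölder and bounded by $C\langle u\rangle^{-d-3m/2}$. The first term of (8) therefore contributes $O(1)$, by Lemma 7 applied to that bound.

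By (7), the functions $M^{-1}\zeta(x)^mH(u)f(x+hu)$ form a tame family. Lemma 7 then shows that the term in braces contributes $o(1)M\zeta(x)^{-m}$. The restriction $x+hu\in\mathcal S$ in that lemma removes only a tail $|u|\gtrsim1/h$.

Thus $M\le C+o(1)M$, so $M=O(1)$. Since $\zeta$ is bounded below on $\Omega$, this proves the first claim and shows that the term in braces is $o(1)$ there. Finally, $|G_{h,c}-G_{0,c}|=o(1)\langle u\rangle^{-d-m/2}$ by Lemma 6, and (8) with $v=0$ gives the second claim. □

## C Convergence Proofs

### C.1 Batch GP-FQI

Let $b_a=p_a^{-1/(2m)}$, and set $P_af=0$ outside $\mathcal S$. For $s\in\Omega$, define

$$P_{a,h}f(s)=\int\kappa(u)\,P_af\big(s+hb_a(s)u\big)\,du,\qquad P^\pi_h=\sum_a\pi(\cdot,a)P_{a,h}.$$

**Lemma 9.** *Fix $n$, $L$, continuous weights $\pi_j\ge0$ and a continuous $g\ge0$. As $h\to0$, uniformly over bandwidths $t_j\in[h,Lh]$ and functions with $\|f\|_h\le L$ and $|f|\le g$,*

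$$|P^{\pi_1}_{t_1}\cdots P^{\pi_n}_{t_n}f|\le C_*\,P^{\pi_1}\cdots P^{\pi_n}g+o(1).$$

*Proof.* At $x_1\in\Omega$, the product on the left is a sum over actions $a_j$, and an expectation over noises $w_j$, of

$$\int f(\tilde x_{n+1})\prod_j\pi_j(\tilde x_j,a_j)\kappa(u_j)\,du_j, \tag{9}$$

where $\tilde x_1=x_1$ and $\tilde x_{j+1}=F_{a_j}(\tilde x_j+t_jb_{a_j}(\tilde x_j)u_j,\,w_j)$. The integrand is zero if an argument of $F$ leaves $\mathcal S$. Let $x_j$ be the trajectory with all $u_j=0$.

Restrict to $|u_j|\le U$ for all $j$. The cost tends to zero uniformly as $U\to\infty$, and for small $h$ all arguments then stay in $\mathcal S$. Uniform continuity of $D_sF_a$ and $b_a$ on compact sets gives

$$\tilde x_j=x_j+O(h),\qquad\tilde x_{n+1}=x_{n+1}+h\sum_jA_ju_j+o(h),$$

where $A_j=(t_j/h)\,b_{a_j}(x_j)\,D_sF_{a_n}(x_n,w_n)\cdots D_sF_{a_j}(x_j,w_j)$ does not depend on $u$.

The function $f$ is $\alpha$-Hölder on $\Omega$ with constant $2Lh^{-\alpha}$. Extend it to $\mathbb M$ with the same constant, and clip the extension to $[-g(x_{n+1}),g(x_{n+1})]$ to obtain $\tilde f$. Continuity of $g$ and the Hölder bound give

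$$f(\tilde x_{n+1})=\tilde f\Big(x_{n+1}+h\sum_jA_ju_j\Big)+o(1).$$

Substitute this into (9), replace $\pi_j(\tilde x_j,a_j)$ by $\pi_j(x_j,a_j)$, and restore the full range of integration. By Lemma 1, the resulting integral has modulus at most $C_*g(x_{n+1})\prod_j\pi_j(x_j,a_j)$. Sum over the actions and average over the noises. Then let $h\to0$ and $U\to\infty$ in that order. □

*Proof of Lemma 2.* Part (a) is contained in Lemma 8. Write $G=G_{0,p_a(x)}$, and extend $r$ to a bounded uniformly continuous function. Lemmas 7 and 8, with the test function $G(u)\big(r(x+hu,a)+\gamma V_Q(s')\big)$, give (b). The test functions $G(u)f(s')$ and $|G(u)|g(s')$ give, respectively,

$$\hat P_af=P_{a,h}f+o(1)\quad\text{uniformly over }\|f\|_h\le L, \tag{10}$$

$$|\mathcal G_Ny(\cdot,a)|\le C_*P_ag+o(1)\quad\text{uniformly over }|y_i|\le g(s_i'). \tag{11}$$

For (c), fix $\delta>0$ and let $f'=\hat P^{\pi_n}f$. By (11), $|f'|\le C_*P^{\pi_n}g+\delta$ for large $N$. By Lemma 8 and the Lipschitz property of the weights, every partial product $\hat P^{\pi_j}\cdots\hat P^{\pi_n}f$ is bounded in $\|\cdot\|_h$. So (10) lets us replace the first $n-1$ factors by $P_h^{\pi_j}$, one at a time from the left, at total cost $o(1)$. Apply Lemma 9 to $f'$ and let $\delta\to0$. □

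### C.2 Online GPQ

*Proof of Lemma 5.* Boundedness follows from Lemma 2(a), which excludes only finitely many $N$. By Lemma 7,

$$\sum_{i/N\in I}|\ell_{N,i}|\le C_*|I|+o(1). \tag{12}$$

Taking $I=(0,\delta]$ and using Lemma 8 proves the claim about sequences that tend to zero.

Next let $(1-\delta)N\le N'\le N$, with $\delta\le1/2$ rational, and put $t=h_N/h_{N'}$. For $i\le N'$, the coefficient $\ell_{N',i}$ is given by the formula for $\ell_{N,i}$ with $G(u)$ replaced by $(N/N')t^dG(tu)$. By Lemma 6, these two functions differ by at most $c(\delta)\langle u\rangle^{-d-m/2}$, where $c(\delta)\to0$ as $\delta\to0$. The indices $i>N'$ are controlled by (12).

Consider a sequence $f'=\mathbf P^\pi f$, where $\pi$ is a fixed Lipschitz weight and $f$ ranges over a bounded set of sequences. By the last paragraph and Lemma 8, uniformly in $f$,

$$\|f'_N\|_{h_N}=O(1),\qquad\max_{(1-\delta)N\le N'\le N}\|f'_N-f'_{N'}\|\le C\big(c(\delta)+\delta\big)+o(1). \tag{13}$$

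To evaluate $(\mathbf P_af')_N$, use Lemma 8 and discard a small initial fraction of the indices by (12). Split the rest into short rational intervals. On each interval, (13) lets us replace the functions $f'_{i-1}$ by a single one of them, which is bounded in $\|\cdot\|_{h_N}$. Apply Lemma 7 on each interval. Refining the intervals and shrinking the discarded fraction gives

$$(\mathbf P_af')_N=\frac1N\sum_{i<N}P_{a,h_N}f'_i+o(1). \tag{14}$$

Now let $|f_i|\le g$ for all $i$, and put $f'=\mathbf P^{\pi_n}f$. By (11), $|f'_N|\le C_*P^{\pi_n}g+o(1)$. Let $J_1=N$, and given $J_j$ let $J_{j+1}$ be uniform on $\{0,\dots,J_j-1\}$. For each $\delta>0$ there is $c>0$ such that, for large $N$, these indices all exceed $cN$ up to $J_n$ with probability at least $1-\delta$. Iterating (14) gives

$$(\mathbf P^{\pi_1}\cdots\mathbf P^{\pi_{n-1}}f')_N=\mathbb E_J\Big[P^{\pi_1}_{h_{J_1}}\cdots P^{\pi_{n-1}}_{h_{J_{n-1}}}f'_{J_n}\Big]+o(1),$$

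where terms in which an index reaches zero are dropped. The integrand is bounded. On the event $J_n\ge cN$, all bandwidths lie in $[h_N,Lh_N]$ for a fixed $L$, and $\|f'_{J_n}\|_{h_N}=O(1)$. So Lemma 9 bounds the modulus of the integrand there by $C_0P^{\pi_1}\cdots P^{\pi_n}g+o(1)$. Letting $\delta\to0$ completes the proof. □
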